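# When Stochastic Mirror Descent Finds an Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mirror descent with one trajectory per update contains several basic policy gradient methods, and Yang et al. (2022) asked when it converges. We answer this for tabular policies and separable mirror maps. Convergence here means almost sure convergence to the global optimum, in every finite discounted MDP and from every initial distribution. For softmax policies, a smooth strongly convex mirror map and nonincreasing step sizes, the method converges if and only if $\sum_k\alpha_k=\infty$. In particular, REINFORCE solves every finite discounted MDP with any constant step size, however large. With mildly decaying steps, smoothness of the mirror map is not needed. When the mirror map acts on the action probabilities and the steps decay suitably, the method converges if and only if the map is a barrier. The logarithmic barrier therefore succeeds, and the Shannon and Tsallis entropies fail.

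## 1 Introduction

Policy gradient methods (Williams, 1992) improve a policy using trajectories drawn from that same policy. In the simplest version, each trajectory gives one gradient estimate and one step of stochastic mirror descent (SMD). The Euclidean mirror map gives REINFORCE, and the entropy gives a multiplicative update.

However, it is not known in general when this procedure works. Yang et al. (2022) observed that the bound of Ghadimi et al. (2016) for it does not tend to zero under any step sizes. They posed its convergence as an open problem and turned to other gradient estimators. Stationarity guarantees are now available (Zhang and He, 2018; Fatkhullin and He, 2024), but a policy with a tiny gradient can be far from optimal. A proof of optimality meets two obstacles. **1)** A state is updated only when it is visited, so the learner may abandon part of the MDP before learning to act there. **2)** A discounted MDP has cycles, which rules out backward induction. With large steps, the return need not increase even in expectation. Our contributions are as follows.

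For mirror maps on action probabilities, we identify exactly when the first obstacle is fatal. Every bounded map fails on one three-state MDP (Theorem 1), and every barrier succeeds on all MDPs (Theorem 2).

For softmax policies, we prove that neither obstacle is fatal. Every separable strongly convex mirror map succeeds under a weak decay condition on the steps (Theorem 3). Our main result, Theorem 4, removes the decay condition when the map is also smooth. To our knowledge, convergence with arbitrary constant steps was known only for the Euclidean map, in bandits (Mei et al., 2024) and finite-horizon MDPs (Robertson et al., 2025).

None of these results uses a bonus, a penalty or a coverage assumption. All of them are asymptotic, and none covers function approximation.

## 2 Background and Mirror Maps

Consider an MDP with finite state space $\mathcal S$, action space $\mathcal A$ of size $n\ge2$, transition kernel $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Rewards lie in $[-1,1]$, and their law depends on $(s,a)$ and has mean $r(s,a)$. We delete the states that no policy can reach.

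Discounting is implemented by stopping the episode with probability $1-\gamma$ after each action. A trajectory $\tau=(s_t,a_t,r_t)_{0\le t<T}$ then has geometric length $T$ and return $R(\tau)=\sum_t r_t$. The objective $J(\pi)=\mathbb E_\pi R(\tau)$ is the usual discounted value, and $J^\star$ is its maximum. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. The expected number of visits to $s$ is $d^\pi(s)$.

### 2.1 The Single-Trajectory Update

Given deterministic step sizes $\alpha_k>0$, draw $\tau_k$ from $\pi_k=\pi_{\theta_k}$ and set
$$
g_k=R(\tau_k)\sum_t\nabla_\theta\log\pi_{\theta_k}(a_t|s_t),\qquad
\theta_{k+1}=\arg\min_\theta\Big\{\langle-g_k,\theta\rangle+\frac1{\alpha_k}D_\psi(\theta,\theta_k)\Big\}.\tag{1}
$$
Here $D_\psi$ is the Bregman distance of $\psi$. This is the iteration in the question of Yang et al. We take $\psi$ to be separable, $\psi(\theta)=\sum_{s,a}h(\theta(s,a))$, and consider two parametrizations.

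**Assumption 1 (direct policies).** $\pi_\theta(a|s)=\theta(s,a)$, the minimum in (1) is over the product of simplices, and $\pi_1$ has full support. The function $h$ is continuously differentiable and $\zeta$-strongly convex on $(0,1]$, with $h'(0+)=-\infty$.

The last condition keeps all probabilities positive. We call $h$ a *barrier* if $h(0+)=+\infty$.

**Assumption 2 (softmax policies).** $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and $\theta$ is unconstrained. The derivative $h'$ is an increasing bijection of $\mathbb R$ with a uniformly continuous inverse.

Assumption 2 holds for every differentiable strongly convex $h$, and for $h(x)=|x|^p$ with $p\ge2$.

## 3 Mirror Descent on Action Probabilities

We first show that (1) can fail, and then that a barrier prevents failure.

### 3.1 Failure of Bounded Mirror Maps

**Theorem 1.** *There is an MDP with three states and two actions that has the following property. Let Assumption 1 hold with $h(0+)<\infty$, let $\pi_1$ be uniform, and let $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^{3/2}<\infty$. Then, with positive probability, $J(\pi_k)\le J^\star-\gamma/8$ for every $k$.*

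The proof is in Appendix B. The theorem covers $h(p)=p\log p$ and $h(p)=-p^q$ with $0<q<1$. A bounded map spends only a finite total step size on an action that looks bad. That may be too little to learn how to act after it.

### 3.2 Barriers: A Convergent Choice

Put $t_k=\sum_{j\le k}\alpha_j$. When $t_k\to\infty$, the number $m_k=(h')^{-1}(-t_k^2)$ is defined for all large $k$.

**Theorem 2.** *Let Assumption 1 hold with $h(0+)=\infty$, and suppose that*
$$\sum_k\alpha_k=\infty,\qquad \frac{\alpha_k\log^3k}{m_k}\to0.\tag{2}$$
*Then $J(\pi_k)\to J^\star$ almost surely, for every MDP and every $\pi_1$.*

The proof is in Appendix B. For $h(p)=-\log p$, condition (2) holds with $\alpha_k=k^{-\beta}$ whenever $2/3<\beta\le1$.

Every $h$ in Assumption 1 admits a schedule that meets the step-size conditions of both theorems. Let $b_k=\max\{0,-h'(k^{-1/2})\}^{1/2}$, which increases to infinity. Take $\alpha_k=1/k$ if $t_{k-1}+2\le b_k$, and $\alpha_k=2^{-k}$ otherwise. Then $t_k\to\infty$, and eventually $t_k\le b_k$ and $m_k\ge k^{-1/2}$. For any schedule meeting both conditions, **iteration (1) solves every MDP if and only if $h$ is a barrier.**

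## 4 Mirror Descent on Softmax Parameters

For softmax policies, no counterpart of the barrier condition is needed.

**Theorem 3 (general mirror maps).** *Let Assumption 2 hold, and let $\sum_k\alpha_k=\infty$ and $\alpha_k\log^3k\to0$. Then $J(\pi_k)\to J^\star$ almost surely, for every MDP and every $\theta_1$.*

**Theorem 4 (general step sizes).** *Consider softmax policies, and let $h$ be $\zeta$-strongly convex with a $\zeta'$-Lipschitz derivative. Suppose that $\alpha_k\to0$, or that $(\alpha_k)$ stays in a compact subinterval of $(0,\infty)$. This includes every nonincreasing sequence. For every MDP and every $\theta_1$:*

1. *If $\sum_k\alpha_k=\infty$, then $J(\pi_k)\to J^\star$ almost surely.*
2. *If $\sum_k\alpha_k<\infty$, then $\lim_kJ(\pi_k)<J^\star$ almost surely, unless every policy is optimal.*

The proofs are in Appendices C and D.

### 4.1 Methodology

The dual variables $h'(\theta_k(s,a))$ have a constant sum at each state. This forces every reachable state-action pair to receive an infinite total step size. It follows that the values cannot converge to anything but $V^\star$. The main work is to exclude oscillation.

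For Theorem 3, we use a deterministic induction on the number of advantages that approach zero. It needs no second derivative of $h$.

With constant steps the noise does not fade. We show that, from any parameter vector, the process imitates a full run of policy iteration with probability bounded below. Only a bounded number of episodes have to be favorable, even when some states are visited arbitrarily rarely. Lévy's zero–one law then raises this probability to one.

| Result | Model and mirror map | Start | Step sizes | Guarantee |
|---|---|---|---|---|
| Fatkhullin and He (2024) | nonconvex objective, general map | any | tuned | stationarity |
| Agarwal et al. (2021), exact softmax gradient | discounted, Euclidean | full support | small constant | optimality |
| Mei et al. (2024) | bandit, Euclidean | one state | any constant | optimality |
| Robertson et al. (2025) | finite horizon, Euclidean | any | any constant | optimality |
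| Theorem 2 | discounted, barrier | any | condition (2) | optimality |
| Theorem 3 | discounted, Assumption 2 | any | $o(1/\log^3k)$, infinite sum | optimality |
| Theorem 4 | discounted, smooth and strongly convex | any | nonincreasing, infinite sum | optimality |

*Table 1: Convergence guarantees. The maps in the last three rows are separable.*

**Remark 1 (exact gradients).** Agarwal et al. (2021) asked whether softmax gradient ascent converges globally when $\rho$ lacks full support. It does. Appendix C proves this under Assumption 2, for all bounded steps with infinite sum.

**Remark 2 (separability cannot be dropped).** Let the start state have actions $a,b,c$ with rewards $1,0,-1$, all leading to an absorbing state with zero reward. At the start state use $\psi(\theta)=\frac12\theta^\top M^{-1}\theta$, where $M=I+2vv^\top$ and $v=(-1,1,0)^\top$. Use the Euclidean map at the other state.

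Suppose that $\theta_b-\theta_c$ and $\theta_c-\theta_a$ are both at least a large constant $L$. The mean update is then
$$\alpha_k\pi_k(c)\big[(-2,3,-1)^\top+O(e^{-L})\big].$$
So both differences have drift at least $\alpha_k\pi_k(c)/2$, and their increments have second moment $O(\alpha_k^2\pi_k(c))$. Take any bounded steps, and start with both differences large enough. By inequality (M3) of Appendix A, they stay above $L$ forever with probability at least $1/2$. On that event $J(\pi_k)<0$ for all $k$, whereas $J^\star=1$. Related failures for log-linear policies appear in Mei et al. (2023b).

## 5 Related Works

### 5.1 Mirror Descent in Policy Optimization

One line of work changes the estimator in (1) to reduce its variance and studies the resulting sample complexity (Yang et al., 2022; Paczolay et al., 2024; Cesani et al., 2026).

Policy mirror descent (Xiao, 2022; Lan, 2023) updates every state with its action values, without the factor $d^\pi(s)$. It needs those values at all states, so its success with the entropy is consistent with Theorem 1. Li and Wei (2026a,b) study whether its policy iterates converge, and give a counterexample with a non-separable map.

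### 5.2 Global Convergence of Softmax Methods

Agarwal et al. (2021) proved convergence with exact gradients and a full-support initial distribution. Liu et al. (2024) extended this to all constant steps. Even in that setting, convergence can take exponential time (Li et al., 2023).

With sampled gradients, Zhang et al. (2021) added a logarithmic penalty and assumed full support. Chung et al. (2021) and Mei et al. (2021) showed that on-policy natural gradient updates can commit to a suboptimal action. Mei et al. (2023a, 2024) proved convergence for bandits. The closest result to Theorem 4 is the finite-horizon theorem of Robertson et al. (2025).

We borrow three ideas. Deducing exploration from the conserved sum of logits (Lemma 4) comes from Mei et al. (2024) and Robertson et al. (2025). The division of actions in Lemma 5 follows Agarwal et al. (2021). Lemma 2 adapts a standard estimate in stochastic approximation (Benaïm, 1999). The main new arguments are Lemma 3 and Lemmas 6–8, which handle cycles.

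## 6 Conclusion

We have determined when single-trajectory SMD with a separable mirror map solves every finite discounted MDP. On action probabilities, with suitably decaying steps, the map must be a barrier. On softmax parameters, with a smooth strongly convex map and nonincreasing steps, the steps need only have infinite sum. Rates of convergence remain open, as does a classification of non-separable maps such as $\frac12\|\theta\|_p^2$.

## Appendix A: Notation and Common Tools

| Symbol | Meaning |
|---|---|
| $V_k,Q_k,A_k,d_k$ | the quantities of $\pi_k$ |
| $\mathbb E_k,\mathbb P_k$ | conditioning on the history before episode $k$ |
| $c_k(s,a)$ | $\alpha_kd_k(s)\pi_k(a\mid s)$ |
| $y_k$ | $y_1=h'(\theta_1)$ and $y_{k+1}=y_k+\alpha_kg_k$ |
| $N(s),N(s,a)$ | visit counts in one episode |
| $B$ | $2/(1-\gamma)$, which bounds all advantages |
| $c,C$ | positive constants that do not depend on the time or the policy |

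Let $P_\pi$ be the state transition matrix of $\pi$. Bellman's equation gives
$$V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}F,\qquad F(s)=\sum_a\pi'(a|s)A^\pi(s,a).\tag{3}$$
We also have $d_k(s)\ge\rho(s)$ and
$$d_k(s')\ge\gamma d_k(s)\pi_k(a|s)P(s'|s,a).\tag{4}$$

Let $\xi_k$ be square integrable and determined by the end of episode $k$. We use three standard facts. The first two are in Hall and Heyde (1980, Chapter 2), and the third is due to Dubins and Savage (1965).

**(M1)** If $\xi_k\ge0$, then $\sum\xi_k<\infty$ almost surely on $\{\sum\mathbb E_k\xi_k<\infty\}$. For indicators the converse also holds.

**(M2)** Almost surely, $\sum_{j<k}(\xi_j-\mathbb E_j\xi_j)=O(1)+o\big(\sum_{j<k}\mathbb E_j\xi_j^2\big)$.

**(M3)** For $\lambda,L>0$,
$$\mathbb P\Big(\exists k:\ \sum_{j<k}(\xi_j-\mathbb E_j\xi_j)\ge L+\lambda\sum_{j<k}\mathbb E_j\xi_j^2\Big)\le\frac1{1+\lambda L}.$$
In particular, if $\mathbb E_j\xi_j\ge\lambda\mathbb E_j\xi_j^2$ for all $j$, the partial sums of $\xi_j$ reach $-L$ with probability at most $1/(1+\lambda L)$.

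**Lemma 1.** *For each $j$, uniformly over policies, $\mathbb E_\pi[T^jN(s,a)]\le C_j\,d^\pi(s)\pi(a|s)$.*

*Proof.* Reduce $z^t$ modulo the characteristic polynomial of $P_\pi$. In Newton form, the coefficients of the remainder are divided differences of $z^t$ at the eigenvalues. The eigenvalues lie in the unit disc, so the difference of order $m$ has modulus at most $\binom tm$. By Cayley–Hamilton, $P_\pi^t$ is a combination of the powers $P_\pi^m$, $m<|\mathcal S|$, with coefficients bounded by $C(1+t)^{|\mathcal S|}$.

Since $(\rho P_\pi^m)(s)\le\gamma^{-m}d^\pi(s)$, we get $(\rho P_\pi^t)(s)\le C(1+t)^{|\mathcal S|}d^\pi(s)$. Substitute this into
$$\mathbb E_\pi[T^jN(s,a)]=\sum_t\gamma^t(\rho P_\pi^t)(s)\,\pi(a|s)\,\mathbb E(t+T)^j.\qquad\square$$

**Lemma 2.** *Let $\beta_k$ be deterministic with $\beta_k\log^3k\to0$, and let $w_k\ge0$ be predictable. Suppose that $|\xi_k|\le\beta_kT_k^2$ and $\mathbb E_k\xi_k^2\le C\beta_kw_k$. Almost surely, for every $\epsilon>0$, all large $i$ and all $j>i$,*
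$$\Big|\sum_{i\le k<j}(\xi_k-\mathbb E_k\xi_k)\Big|\le\epsilon+\epsilon\sum_{i\le k<j}w_k.$$

*Proof.* Choose $l_k=O(\log k)$ with $\mathbb E[T^2\mathbf 1\{T>l_k\}]\le k^{-2}$, and put $\xi_k'=\xi_k\mathbf 1\{T_k\le l_k\}$. Eventually $\xi'_k=\xi_k$, and the differences of their conditional means are summable. So it suffices to treat $\xi'_k$.

Let $\lambda=(2/\epsilon)\log i$. For large $i$ and all $k\ge i$, we have $2\lambda\beta_kl_k^2\le1$ and $C\lambda\beta_k\le\epsilon$. Therefore
$$\mathbb E_k\exp\big(\pm\lambda(\xi'_k-\mathbb E_k\xi'_k)\big)\le\exp(\lambda\epsilon w_k).$$
By the maximal inequality for nonnegative supermartingales, the claim fails at $i$ with probability at most $2e^{-\lambda\epsilon}=2i^{-2}$. Apply Borel–Cantelli. $\square$

The next lemma is deterministic. Let $(v_k)$ be a bounded sequence in $\mathbb R^{\mathcal S}$ with $v_{k+1}-v_k\to0$, and let $\mathcal L$ be a finite set of affine functions.

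- The *drop* of an interval $[i,j]$ is $\max_s(v_i(s)-v_j(s))$.
- A sequence of intervals $I_m=[i_m,j_m]$ with $i_m\to\infty$ is *falling* if its drops are bounded below by a positive number.
- A function $\ell\in\mathcal L$ is *strict* on such a sequence if $\inf_m\min_{k\in I_m}|\ell(v_k)|>0$. It then has constant sign on $I_m$ for large $m$.

**Lemma 3.** *If $(v_k)$ does not converge, there is a falling sequence on which every $\ell\in\mathcal L$ either is strict or tends to zero at both endpoints.*

*Proof.* Some coordinate oscillates, so falling sequences exist. Choose one with as many strict functions as possible, and let its drops be at least $x>0$. If every function is strict, we are done. Otherwise let $z_k$ be the maximum of $|\ell(v_k)|$ over the non-strict functions.

Fix $\epsilon>0$. We claim that, for large $m$, every subinterval of $I_m$ on which $z_k>\epsilon$ has drop less than $\epsilon$. Suppose this fails for infinitely many $m$. Choose $r>0$ so that moving $v$ by $2r$ in the sup norm changes each $\ell$ by at most $\epsilon/2$. Cut an offending subinterval into consecutive pieces, ending each piece when $v$ has first moved by $r$. The last piece may be incomplete. For large $m$, $v$ stays within $2r$ of its starting value on each piece.

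If no complete piece has drop at least $r/(2|\mathcal S|)$, then each complete piece raises $\sum_sv(s)$ by at least $r/2$. The number of pieces is then at most some $K$ independent of $m$, and one of them has drop at least $\epsilon/K$. In either case we find a piece whose drop is bounded below independently of $m$. On that piece, some non-strict function has modulus at least $\epsilon/2$ throughout. Along a subsequence, these pieces form a falling sequence with an additional strict function. This contradiction proves the claim.

Take $\epsilon<x/5$ and $m$ large. By the claim, $I_m$ contains times with $z_k\le\epsilon$. Let $i'$ and $j'$ be the first and last of them. The parts before $i'$ and after $j'$ each have drop below $\epsilon$, and so do the two connecting steps. Hence $[i',j']$ has drop at least $x-4\epsilon$. Let $\epsilon\to0$ along a subsequence of $m$. $\square$

## Appendix B: Proofs of Theorems 1 and 2

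Under Assumption 1, $g_k(s,a)=R(\tau_k)N(s,a)/\pi_k(a|s)$. Rewards earned before a visit do not depend on the action chosen there. Together with Lemma 1, this gives
$$
\begin{gathered}
\mathbb E_k[g_k(s,a)-g_k(s,b)]=d_k(s)\big(Q_k(s,a)-Q_k(s,b)\big),\\
\mathbb E_k|g_k(s,a)|\le Cd_k(s),\qquad \mathbb E_kg_k(s,a)^2\le Cd_k(s)/\pi_k(a|s).
\end{gathered}\tag{5}
$$
The optimality condition for (1) says that $h'(\pi_k(a|s))-y_k(s,a)$ does not depend on $a$. In each update, some probability weakly rises and some probability weakly falls. Consequently
$$\zeta|\pi_{k+1}(a|s)-\pi_k(a|s)|\le|h'(\pi_{k+1}(a|s))-h'(\pi_k(a|s))|\le2\alpha_k\max_b|g_k(s,b)|.\tag{6}$$

### Proof of Theorem 1

Episodes start at $s_0$, and the actions are $a$ and $b$. The pair $(s_0,b)$ leads to $s_1$. All other pairs lead to an absorbing state with zero reward. The remaining rewards are deterministic:
$$r(s_0,a)=-\tfrac{1+\gamma}8,\quad r(s_0,b)=-\tfrac18,\quad r(s_1,a)=-1,\quad r(s_1,b)=0.$$
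Then $J^\star=-1/8$. Let $\sigma$ be the first time at which $\pi_k(a|s_1)<1/4$. For $k<\sigma$ we have $Q_k(s_0,b)\le Q_k(s_0,a)-\gamma/8$ and $J(\pi_k)\le J^\star-\gamma/8$. It remains to show that $\mathbb P(\sigma=\infty)>0$.

Put $p_k=\pi_k(b|s_0)$ and $D_k=D_\psi(e_a,\pi_k(\cdot|s_0))$, where $e_a$ is the point mass on $a$. Since $h(0+)<\infty$, convexity gives $ph'(p)\to0$ as $p\to0$. So $D_k$ is finite and tends to zero with $p_k$. The three-point identity at $s_0$ gives
$$D_{k+1}\le D_k+\alpha_k\langle g_k,\pi_k-e_a\rangle+\alpha_k\langle g_k,\pi_{k+1}-\pi_k\rangle.$$
For $k<\sigma$, the middle term has conditional mean at most $-\gamma\alpha_kp_k/8$.

Returns lie in $[-2,0]$. If the sampled action has probability $p$, then by (6) this probability falls by at most $\min\{p,C\alpha_k/p\}\le C\sqrt{\alpha_k}$. So the last term has conditional mean at most $C\alpha_k^{3/2}$. Hence
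$$\mathbb E_K\sum_{K\le k<\sigma}\alpha_kp_k\le C\Big(D_K+\sum_{k\ge K}\alpha_k^{3/2}\Big).\tag{7}$$

With positive probability, each episode before $K$ takes $b$ and stops immediately. The policy at $s_1$ is then still uniform, and $y(s_0,b)$ has fallen by at least $t_{K-1}/8$. On this event, the right side of (7) tends to zero as $K\to\infty$.

By (5), (6) and $d_k(s_1)=\gamma p_k$, the expected total movement of $\pi_k(a|s_1)$ from $K$ to $\sigma$ is at most a constant times (7). For large $K$, Markov's inequality gives $\mathbb P_K(\sigma<\infty)\le1/2$ on this event. $\square$

### Proof of Theorem 2

**Step 1: every state receives an infinite total step size.** Let $G(p)=h(p)-ph'(p)$. Convexity gives
$$G(q)-G(p)\le-p\,(h'(q)-h'(p)).$$
Also $G(0+)=\infty$, because $h$ is a barrier. By (5) and (6), the positive part of the increment of $G(\pi_k(a|s))$ has conditional mean at most $Cc_k(s,a)$.

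Suppose that $\sum_kc_k(s,a)<\infty$. By (M1), $G(\pi_k(a|s))$ is bounded above. Then $\pi_k(a|s)$ is bounded away from zero, so $\sum_k\alpha_kd_k(s)<\infty$. Starting from the support of $\rho$ and using (4), we conclude that $\sum_k\alpha_kd_k(s)=\infty$ for every $s$.

**Step 2: control of the noise.** By (5), $\mathbb E\sum_k\alpha_k\|g_k\|/t_k^2<\infty$. Kronecker's lemma gives $\|y_k\|=o(t_k^2)$. Since $h'(\pi_k(a|s))\ge h'(1/n)-2\|y_k\|_\infty$, eventually all action probabilities are at least $m_k$.

Multiply $\alpha_kg_k(s,a)$ by the indicator that this bound holds at time $k$. Lemma 2 applies to the product, with $\beta_k=\alpha_k/m_k$ and $w_k=\alpha_kd_k(s)$. Its conclusion therefore holds for the increments of $y_k$. Since $T_k=O(\log k)$ almost surely, (6) also gives $V_{k+1}-V_k\to0$.

**Step 3: the values converge.** Suppose not. Apply Lemma 3 to $V_k$ and the differences $Q_k(s,a)-Q_k(s,b)$, which are affine in $V_k$. Write $[i,j]$ for the resulting intervals.

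At each state, express $\pi_j-\pi_i$ as transfers from actions that lose probability to actions that gain it. Consider a transfer from $a$ to $b$ with $Q_i(s,a)>Q_i(s,b)$. If this difference is not strict, it is $o(1)$. If it is strict, Step 2 shows that $y(s,b)-y(s,a)$ rises by at most $o(1)$ over the interval. By strong convexity, the transferred mass is then $o(1)$.

Thus $\sum_a\pi_j(a|s)A_i(s,a)\ge-o(1)$ at every state. By (3), $V_j\ge V_i-o(1)$, which contradicts that the intervals are falling.

**Step 4: the limit is optimal.** Suppose that $Q_\infty(s,a)>Q_\infty(s,b)$. Steps 1 and 2 give $y_k(s,a)-y_k(s,b)\to\infty$, so $\pi_k(b|s)\to0$. Hence $V_\infty(s)=\max_aQ_\infty(s,a)$ for all $s$, and $V_\infty=V^\star$. $\square$

## Appendix C: Proof of Theorem 3

Under Assumption 2, $y_k=h'(\theta_k)$ and
$$g_k(s,a)=R(\tau_k)\big(N(s,a)-\pi_k(a|s)N(s)\big).$$
The sum $\sum_ay_k(s,a)$ is constant, and an action with larger $y_k$ has larger probability. We have $|g_k(s,a)|\le T_k^2$. The policy gradient formula and Lemma 1 show that $\xi_k=\alpha_kg_k(s,a)$ satisfies
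$$\mathbb E_k\xi_k=c_k(s,a)A_k(s,a),\quad \mathbb E_k|\xi_k|\le Cc_k(s,a),\quad \mathbb E_k\xi_k^2\le C\alpha_kc_k(s,a).\tag{8}$$
Lemmas 4 and 5 hold for all bounded steps with infinite sum. We omit the state from the notation when it is fixed.

**Lemma 4.** *Almost surely, $\sum_kc_k(s,b)=\infty$ for every $(s,b)$.*

*Proof.* For another action $a$, put $D_k=y_k(b)-y_k(a)$. When $D_k\ge0$, (8) gives $\mathbb E_k|D_{k+1}-D_k|\le Cc_k(b)$. Suppose that $\sum_k\mathbf 1\{D_k\ge0\}c_k(b)<\infty$. By (M1), the total movement of $D_k$ from nonnegative values is finite. Once the remaining movement is below one, a value $D_k\ge1$ keeps $D$ positive forever. Therefore
$$\sum_k\mathbf 1\{D_k\ge0\}c_k(b)<\infty\ \Longrightarrow\ \begin{cases}D_k<1\text{ eventually, or}\\ D_k\text{ is eventually positive and converges.}\end{cases}\tag{9}$$

Now suppose that $\sum_kc_k(b)<\infty$. Then $y_k(b)$ converges, and by (9) every $y_k(a)$ is bounded below. Their sum is constant, so all are bounded. Thus $\pi_k(b)$ is bounded away from zero, and $\sum_k\alpha_kd_k(s)<\infty$. Induction from the support of $\rho$, using (4), excludes this at every state. $\square$

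**Lemma 5.** *Almost surely, there is no state $s$, number $\Delta>0$ and partition $\mathcal A=\mathcal A_+\cup\mathcal A_0\cup\mathcal A_-$ with $\mathcal A_+\ne\emptyset$ such that, for all large $k$,*
$$A_k(s,\cdot)\ge\Delta\text{ on }\mathcal A_+,\qquad |A_k(s,\cdot)|\le\tfrac\Delta{2n}\text{ on }\mathcal A_0,\qquad A_k(s,\cdot)\le-\Delta\text{ on }\mathcal A_-.$$

*Proof.* Suppose these exist. By (8), (M2) and Lemma 4, $y_k\to+\infty$ on $\mathcal A_+$ and $y_k\to-\infty$ on $\mathcal A_-$. Fix $b\in\mathcal A_+$. For $a\in\mathcal A_0$, define $D_k$ as above. Convexity of the positive part gives
$$D_{k+1}^+-D_k^+\ge\mathbf 1\{D_k\ge0\}(D_{k+1}-D_k).$$
When $D_k\ge0$, the right side has conditional mean at least $\Delta c_k(b)/2$ and second moment at most $Cc_k(b)$.

If $\sum_k\mathbf 1\{D_k\ge0\}c_k(b)=\infty$, then (M2) gives $D_k\to\infty$. Call such an action *low*. Otherwise (9) and Lemma 4 give $D_k<1$ eventually, so $y_k(a)\to+\infty$.

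Let $U$ consist of $b$, the low actions and $\mathcal A_-$. Eventually $\pi_k(a)\le\pi_k(b)$ on $U$, and $\pi_k(a)/\pi_k(b)\to0$ on $\mathcal A_-$. So the increments of $\sum_{a\in U}y_k(a)$ eventually have mean at least $\Delta c_k(b)/4$ and second moment at most $Cc_k(b)$. There are finitely many possible sets $U$, so (M2) shows that this sum tends to $+\infty$. Each coordinate outside $U$ also tends to $+\infty$. This contradicts the constancy of $\sum_ay_k(a)$. $\square$

If $V_k$ converges, Lemma 5 shows that no limiting advantage is positive. The limit is then $V^\star$.

### Proof of Theorem 3

It remains to prove that $V_k$ converges. Since $\alpha_kT_k^2\to0$ and $(h')^{-1}$ is uniformly continuous, $V_{k+1}-V_k\to0$. Suppose that $V_k$ does not converge. Apply Lemma 3 to the advantages, which are affine in $V_k$, and write $[i,j]$ for the intervals. There are two kinds of state.

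*Some action $a$ has advantage $o(1)$ at both endpoints.* Subtracting the two advantages gives
$$(V_j-V_i)(s)=\gamma\sum_{s'}P(s'|s,a)(V_j-V_i)(s')+o(1).$$

*All advantages are strict.* Apply Lemma 2 with $\beta_k=\alpha_k$ and $w_k=c_k(s,a)$. Each $y(s,a)$ moves against the sign of $A_i(s,a)$ by at most $o(1)$ over the interval. By uniform continuity, so does $\theta(s,a)$. The positive and negative parts of $A_i$ have equal means under $\pi_i$. After reweighting,
$$\sum_a\pi_j(a|s)A_i^+(s,a)\ge e^{-o(1)}\sum_a\pi_j(a|s)A_i^-(s,a).$$
By (3), $(V_j-V_i)(s)\ge\gamma[P_{\pi_j}(V_j-V_i)](s)-o(1)$.

Taking the minimum over all states gives $(1-\gamma)\min_s(V_j-V_i)(s)\ge-o(1)$. This contradicts that the intervals are falling. $\square$

*Proof of Remark 1.* Exact gradients satisfy (8) and conserve $\sum_ay_k(s,a)$, so Lemmas 4 and 5 apply. Each $\theta(s,a)$ moves in the direction of its advantage. By (3), $V_k$ is nondecreasing, so it converges. $\square$

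## Appendix D: Proof of Theorem 4

We first construct a quantity that keeps a bad action improbable, however fast the likely actions fluctuate. The constants in the next lemma may depend on $\Delta$.

**Lemma 6.** *For each $\Delta>0$ there is $z\ge0$ such that*
$$X_k(s,b)=\sum_a\big(y_k(s,a)-y_k(s,b)+z\big)^+$$
*has the following properties.*

1. *$X_k\le C(1+\log(1/\pi_k(b|s)))$ and $\log(1/\pi_k(b|s))\le C(1+X_k)$.*
2. *$X_{k+1}-X_k\ge\xi_k$, where $|\xi_k|\le2n\alpha_kT_k^2$, $\ \mathbb E_k\xi_k^2\le C\alpha_kc_k(s,b)$, and*
$$\mathbb E_k\xi_k\ge c_k(s,b)\Big[\tfrac\Delta4-n\big(A_k(s,b)+\tfrac\Delta2\big)^+\Big].$$

*Proof.* Since $h'$ is bi-Lipschitz, both quantities in part 1 are comparable to $\max_ay_k(a)-y_k(b)$, up to additive constants.

Choose $z$ with $nBe^{-z/\zeta'}\le\Delta/4$. Let $U=\{a:y_k(a)-y_k(b)+z\ge0\}$, which contains $b$. Convexity and $\sum_ag_k(a)=0$ give
$$X_{k+1}-X_k\ge\alpha_k\sum_{a\in U}(g_k(a)-g_k(b))=-\alpha_k\sum_{a\notin U}g_k(a)-|U|\alpha_kg_k(b)=:\xi_k.$$
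Every $a\notin U$ has $c_k(a)\le e^{-z/\zeta'}c_k(b)$. The bounds now follow from (8). $\square$

### D.1 Vanishing Steps

Put $\Phi_k=\sum_sV_k(s)$.

**Lemma 7.** *Let $\alpha_k\to0$ and $\sum\alpha_k=\infty$. For each $\Delta\in(0,1)$ there are $\delta\in(0,\Delta)$, $\eta>0$ and $k_0$ with the following property. Let $\sigma\ge k_0$ be a finite stopping time at which none of the numbers $\pi_\sigma(a|s)$ and $|A_\sigma(s,a)|$ lies in $(\delta,\Delta)$. Then there is a stopping time $\sigma'>\sigma$ such that, with conditional probability at least $1/2$, one of the following holds:*

- *$\sigma'<\infty$ and $\Phi_{\sigma'}\ge\Phi_\sigma+\eta/2$.*
- *$\sigma'=\infty$ and $\limsup_k\|V^\star-V_k\|_\infty\le\Delta/(1-\gamma)$.*

*Proof.* Let $F_k(s)=\sum_a\pi_k(a|s)A_\sigma(s,a)$. Let $\sigma'$ be the first time after $\sigma$ at which $\|F_k\|_\infty\ge\eta$. We require $\delta\le\eta$ and $(B+1)\eta\le\Delta/(4n)$.

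For $\sigma\le k<\sigma'$, (3) gives $|A_k-A_\sigma|\le B\eta$. Advantages that start with modulus at least $\Delta$ keep their sign and have modulus at least $\Delta/2$. The others have modulus at most $\Delta/(4n)$. If $\sigma'=\infty$, Lemma 5 gives $A_k\le\Delta$ everywhere, and (3) yields the second alternative.

Put $\kappa=(1-\gamma)\eta/(2|\mathcal S|)$. The column sums of $(I-\gamma P_\pi)^{-1}$ are at least one and total $|\mathcal S|/(1-\gamma)$. So if $\sigma'<\infty$ and $F_{\sigma'}\ge-\kappa$, then (3) yields the first alternative. It therefore suffices to show that, with probability at least $1/2$, $F_k\ge-\kappa$ for all finite $k\in[\sigma,\sigma']$.

Call an action *bad* if $A_\sigma(s,a)\le-\Delta$.

**Step 1: states with a bad action $b$ such that $\pi_\sigma(b)\ge\Delta$.** Put $W_k(a)=\sum_{\sigma\le j<k}c_j(a)$ and $W_k=\sum_aW_k(a)$. Fix $\epsilon\le\Delta/4$. For large $k_0$, (M3) shows that the following holds with probability at least $3/4$. For all states, actions and $k\ge\sigma$, the martingale part of $y_k(a)-y_\sigma(a)$ has modulus at most $\epsilon(1+W_k(a))$.

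On this event, whenever $|A_\sigma(a)|\ge\Delta$ and $k\le\sigma'$,
$$\operatorname{sign}(A_\sigma(a))\,(y_k(a)-y_\sigma(a))\ge\tfrac\Delta4W_k(a)-\epsilon.$$
While $W_k\le2$, each coordinate of $y$ has moved by at most $2B+3$. All probabilities have then changed by bounded factors, and $W_k(b)\ge c\Delta W_k$. Since $F_\sigma=0$,
$$F_k(s)=\frac{\sum_a\pi_\sigma(a)A_\sigma(a)\big(e^{\theta_k(a)-\theta_\sigma(a)}-1\big)}{\sum_a\pi_\sigma(a)e^{\theta_k(a)-\theta_\sigma(a)}}\ge c\Delta^4W_k-C(\epsilon+\delta).$$
The constants here do not depend on $\eta$, $\epsilon$ or $\delta$. Choose $\eta\le c\Delta^4/2$, and then $\epsilon$ and $\delta$ with $C(\epsilon+\delta)\le\kappa$.

If $W_k\in[1,2]$, then $F_k(s)\ge\eta$, so $k=\sigma'$. For large $k_0$, the increments of $W_k$ are at most one. Hence $W_k\le2$ and $F_k(s)\ge-\kappa$ up to and including $\sigma'$.

**Step 2: the other states.** Here every bad action $b$ has $\pi_\sigma(b)\le\delta$. By Lemma 6 and (M3), for large $k_0$ and with probability at least $3/4$, all these actions satisfy $X_k\ge X_\sigma-1$ for $k\le\sigma'$. By part 1 of Lemma 6, their probabilities stay below a bound that tends to zero with $\delta$. For small $\delta$,
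$$F_k(s)\ge-\delta-B\sum_{b\text{ bad}}\pi_k(b)\ge-\kappa.\qquad\square$$

### D.2 Non-Vanishing Steps

Suppose that $\alpha_k\in[\alpha_-,\alpha_+]\subset(0,\infty)$. Let $\Delta\in(0,1]$ be a lower bound on all nonzero numbers $|A^\mu(s,a)|$, as $\mu$ ranges over the deterministic policies. Put $\delta_0=\Delta/(4n^2B^2)$.

**Lemma 8.** *For each $\delta>0$ there are $\delta',q>0$ with the following property. Let $\sigma$ be a finite stopping time. Let $\mu$ be a deterministic policy, known at time $\sigma$, with $\pi_\sigma(\mu(s)|s)\ge\delta$ for all $s$. Let $\sigma'\ge\sigma$ be the first time at which an action with $A^\mu>0$ has probability at least $\delta_0$. With conditional probability at least $q$, one of the following holds:*

- *$\sigma'=\infty$ and $V_k\to V^\star$.*
- *$\sigma'<\infty$, and some deterministic $\mu'$ satisfies $V^{\mu'}\ge V^\mu$, $V^{\mu'}\ne V^\mu$ and $\pi_{\sigma'}(\mu'(s)|s)\ge\delta'$ for all $s$.*

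*Proof.* In this proof an action is *bad* if $A^\mu(s,a)<0$. We choose levels $L_1,\dots,L_{|\mathcal S|}$ in Step 4. The constants $c$ and $C$ do not depend on them.

Initially all states are *unsettled*. Before each episode, apply the following rule as often as possible. If $j-1$ states are settled, and at some unsettled state every bad action has probability at most $e^{-L_j}$, declare one such state *settled*. It remains settled from then on.

Let $\sigma''$ be the earlier of $\sigma'$ and the first time at which a bad action at a settled state has probability above $\delta_0$. An episode $k\in[\sigma,\sigma'')$ is *critical* if it visits an unsettled state. Let $p_k$ be the conditional probability of this. The expected number of visits to unsettled states is at most $p_k/(1-\gamma)$, so Lemma 1 gives
$$\mathbb E_k[T_k^2\mathbf 1\{\text{critical}\}]\le Cp_k.\tag{10}$$

**Step 1: favorable episodes exist.** At time $k<\sigma''$, define two deterministic policies.

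- $\mu^+$ takes the most probable action that is not bad, at every state.
- $\mu^-$ takes the most probable bad action at unsettled states, and agrees with $\mu^+$ elsewhere.

At a settled state, the action of $\mu^+$ has probability at least $1/(2n)>\delta_0$. Its advantage under $\mu$ is therefore zero. By (3), at every unsettled state,
$$V^{\mu^+}(s)\ge V^\mu(s)\ge V^{\mu^-}(s)+\Delta.\tag{11}$$

Call a critical episode *favorable* if its length is at most $T_*$ and, for one choice of sign, it follows $\mu^\pm$ at all unsettled states and has $\pm R\ge\Delta/4$. Let $\epsilon_k$ be the smallest $\pi_k$-probability of an action used by $\mu^+$ or $\mu^-$. We claim that there is a constant $T_*$, independent of the levels, such that
$$\mathbb P_k(\text{favorable})\ge c\,\epsilon_k^{T_*}p_k.\tag{12}$$

By (10), there is a constant $T_0$ such that a critical episode reaches its first unsettled state within $T_0$ steps with probability at least $1/2$. Fix such a prefix, with total reward $R_0$ and final state $s$. By (11), one sign satisfies $\pm(R_0+V^{\mu^\pm}(s))\ge\Delta/2$.

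If the episode continues under $\mu^\pm$, then $\mathbb E[\pm R]\ge\Delta/2$. Choose $T_*$ so that $\mathbb E[T\mathbf 1\{T>T_*\}]\le\Delta/8$ given any such prefix. Since $|R|\le T$, the event $\{\pm R\ge\Delta/4,\ T\le T_*\}$ has probability at least $\Delta/(8T_*)$. Under $\pi_k$, each of these continuations is at least $\epsilon_k^{T_*}$ times as likely. This proves (12).

**Step 2: boundedly many favorable episodes settle a state.** Suppose that all critical episodes so far have been favorable. An unsettled state changes only when a critical episode visits it. Its dual vector then changes by
$$\pm x\,(e_{\mu^\pm(s)}-\pi_k(\cdot|s)),\qquad x_0:=\alpha_-\Delta/4\le x\le x_1:=\alpha_+T_*^2,$$
where $e_a$ is the unit vector of action $a$.

Let $Y^+$ be the largest dual variable of an action that is not bad, and $Y^-$ the largest of a bad action. Neither update decreases $Y^+$. For $l\in\mathbb R$, put $\Psi_l=\sum_{b\text{ bad}}(y(b)-l)^+$. If $Y^-\ge l+x_1$, the update lowers $\Psi_l$ by at least
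$$x_0\min\{\pi_k(\mu^-(s)|s),\ \pi_k(\mu^+(s)|s)\}.\tag{13}$$
Indeed, the plus update lowers each bad coordinate by $x$ times its probability. The minus update lowers $b=\mu^-(s)$ by $x(1-\pi_k(b))$ and raises each other bad coordinate by $x$ times its probability. If instead $Y^-<l+x_1$, then $\Psi_l\le(n+1)x_1$ after the update.

First take $l=Y^+_\sigma$. Initially $\Psi_l\le n\zeta'\log(1/\delta)$. So these updates preserve the bound
$$Y^--Y^+\le H:=\max\{n\zeta'\log(1/\delta),\ (n+1)x_1\}.$$
In particular, $\mu^+(s)$ keeps probability at least $\delta_1:=e^{-H/\zeta}/n$.

Next, start from any time at which $s$ is unsettled, and fix $l=Y^+-\zeta'L-x_1$ at that time. Then $\Psi_l\le n(H+\zeta'L+x_1)$. As long as some bad action has probability above $e^{-L}$, we have $Y^-\ge l+x_1$, and (13) is at least $x_0\min\{e^{-L},\delta_1\}$. So there are at most $M(L)$ such updates, where $M(L)$ depends only on $L$, $\delta$ and the fixed constants.

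Thus at most $|\mathcal S|M(L_j)$ critical episodes occur while exactly $j-1$ states are settled. Let $M_*$ be the sum of these bounds.

**Step 3: change of measure.** Define a law $\widetilde{\mathbb P}$ as follows. Keep the conditional probability of every non-critical outcome. Given that an episode is critical, draw it from the original law conditioned on being favorable.

By Step 2, $\epsilon_k\ge\min\{\delta_1,1/(2n),\min_je^{-L_j}\}$ along these histories. So (12) is at least $p\,p_k$ for a fixed $p>0$. There are at most $M_*$ critical episodes. The density process is therefore a martingale bounded by $p^{-M_*}$, and
$$\mathbb P_\sigma(E)\ge p^{M_*}\,\widetilde{\mathbb P}_\sigma(E)\quad\text{for every event }E.\tag{14}$$

**Step 4: bad actions stay improbable at settled states.** Let $k<\sigma''$. At a settled state, $|\sum_a\pi_k(a|s)A^\mu(s,a)|\le nB\delta_0$. Let $W(s)$ be the expected number of visits to unsettled states when $\pi_k$ starts from $s$. By (3),
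$$|A_k(s,a)-A^\mu(s,a)|\le\frac\Delta{4n}+B\Big(W(s)+\gamma\sum_{s'}P(s'|s,a)W(s')\Big).\tag{15}$$
An episode visits $s$ with probability at least $(1-\gamma)d_k(s)$. The Markov property therefore gives $d_k(s)W(s)\le p_k/(1-\gamma)^2$. With (4), it follows that $c_k(s,a)$ times the last term of (15) is at most $Cp_k$.

Let $b$ be bad at a settled state $s$, and take $\xi_k$ from Lemma 6. We obtain
$$\mathbb E_k\xi_k\ge\tfrac\Delta4c_k(s,b)-Cp_k.$$
Favorable episodes have bounded length. So, by (10), passing to $\widetilde{\mathbb P}$ changes this mean by at most $Cp_k$ and raises the second moment by at most $Cp_k$. For a large constant $C_1$, the variable $\hat\xi_k=\xi_k+C_1\mathbf 1\{\text{critical}\}$ satisfies
$$\widetilde{\mathbb E}_k\hat\xi_k\ge\tfrac\Delta4c_k(s,b)+p_k,\qquad \widetilde{\mathbb E}_k\hat\xi_k^2\le C(c_k(s,b)+p_k).$$

Apply (M3) from the time each state is settled. There is a constant $L_0$, independent of the levels, such that the following holds with $\widetilde{\mathbb P}$-probability at least $1/2$. If $s$ is the $j$th state settled, at time $k_j$, then for every bad $b$ and all $k\in[k_j,\sigma'']$,
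$$X_k(s,b)\ge X_{k_j}(s,b)-L_0-C_1|\mathcal S|\sum_{i>j}M(L_i).\tag{16}$$

By Lemma 6, $X_{k_j}(s,b)\ge L_j/C-1$. The loss in (16) involves only later levels. We can therefore choose $L_{|\mathcal S|},\dots,L_1$, in that order, so large that (16) forces $\pi_k(b|s)\le\delta_0$. On this event $\sigma''=\sigma'$. By (14), with $\mathbb P_\sigma$-probability at least $q=p^{M_*}/2$, this event holds and all critical episodes are favorable.

**Step 5: conclusion.** Work on that event. If $\sigma'<\infty$, let $\mu'$ take an action that triggered $\sigma'$ at one state. Elsewhere let it take the most probable action that is not bad. All these actions have probability at least $\delta'=\min\{\delta_0,\delta_1\}$. By (3), $\mu'$ improves on $\mu$.

Suppose that $\sigma'=\infty$. By Lemma 4 and (M1), every state is visited infinitely often. There are finitely many critical episodes, so all states are eventually settled. Then $W=0$ in (15). Lemma 5, applied with $\Delta/2$, shows that $A^\mu\le0$, so $\mu$ is optimal.

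By (M2) and Lemma 4, $y_k(s,b)\to-\infty$ for every bad action. The largest dual variable at each state is bounded below, so $\pi_k(b|s)\to0$. Now (3) gives $V_k\to V^\mu=V^\star$. $\square$

### D.3 Completion of the Proof

Let $\sum_k\alpha_k=\infty$, and suppose first that $\alpha_k\to0$. Fix $\epsilon\in(0,1)$. Put $\Delta_0=\epsilon$, and let $\Delta_{i+1}$ be the $\delta$ that Lemma 7 assigns to $\Delta_i$, for $0\le i\le2n|\mathcal S|$. There are only $2n|\mathcal S|$ probabilities and advantages. So at any time, one of the disjoint intervals $(\Delta_{i+1},\Delta_i)$ contains none of their absolute values, and Lemma 7 applies.

Apply that lemma repeatedly. Since $\Phi_k$ is bounded and only finitely many values of $\eta$ occur, its first alternative can occur at most a fixed number $K$ of times in a row. For all large $k$, therefore,
$$\mathbb P_k\Big(\limsup_j\|V^\star-V_j\|_\infty\le\frac\epsilon{1-\gamma}\Big)\ge2^{-K-1}.$$
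By Lévy's zero–one law, the left side converges to the indicator of the event. The event thus has probability one. Let $\epsilon\to0$.

Next suppose that $\alpha_k\in[\alpha_-,\alpha_+]$. At any time $k$, start Lemma 8 with the most probable actions and $\delta=1/n$. After each improvement, restart it with $\mu'$ and $\delta'$. No deterministic policy can repeat, so at most $n^{|\mathcal S|}$ applications are needed. Hence $\mathbb P_k(V_j\to V^\star)$ is at least a fixed positive product of the constants $q$. Lévy's law again gives probability one. This proves part 1.

Finally, let $\sum_k\alpha_k<\infty$. By (8), $\theta_k$ converges almost surely to a finite limit. The limiting policy $\pi$ has full support, and $d^\pi(s)>0$ at every state. By (3),
$$J^\star-J(\pi)=\sum_{s,a}d^\pi(s)\pi(a|s)\big(V^\star(s)-Q^\star(s,a)\big).$$
This is positive unless every action at every state is optimal, which proves part 2. $\square$
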